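# The Size of Complete Symbolic Models for a Class of Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impulsive systems that satisfy a dwell-time condition have finite symbolic models with approximately the same behaviors. The known models grow without bound as the smallest margin in that condition tends to zero. In this paper, we determine how much of this growth is necessary when the incremental Lyapunov function is a norm and the input takes finitely many values and acts only at the impulses. The governing quantity is the *second* smallest margin $\Delta$, counted over all pairs of a dwell time and an input, and capped at $1$. In dimension $n\ge2$, for every sufficiently small precision $\varepsilon$, we construct an approximately bisimilar model with $O\big(p\,(M/(\varepsilon\Delta))^n\big)$ states. Here $M$ bounds the overshoot of the flow and $p$ is an explicit number of clock values. For the Euclidean norm, $n\ge3$, and smallest margin at most $1$, we construct systems that need this many states, up to a factor depending only on $n$. The lower bound holds even for nondeterministic models that only match output behaviors. Finally, we compare the cost of periodic, uncertain, and controlled impulses.

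## 1. Introduction

A symbolic model replaces a continuous system by a finite one, on which verification and synthesis can be carried out algorithmically [2]. The model is called complete when its output behaviors and those of the system approximate each other over an infinite horizon. Its number of states sets the cost of the algorithms run on it, so it is natural to ask how small that number can be.

Complete models are usually obtained through approximate bisimulation [3] or its alternating version [6]; see [4] for incrementally stable control systems and [5] for switched systems. Their size has been reduced by multirate sampling [7] and by using mode sequences as states [8]. These works give upper bounds. Lower bounds were obtained in [9] by rate-distortion theory. They concern autonomous deterministic systems, a finite horizon, and an averaged error, so they do not account for errors accumulated along arbitrarily long branching behaviors.

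For impulsive systems, complete models were first constructed by Swikir, Girard and Zamani [1]. The time between impulses is $l\tau$ with $l\in\{p_1,\dots,p_2\}$. An incremental Lyapunov function decays at rate $\kappa_c$ along flows and is multiplied by at most $\kappa_d$ at jumps. The margins
$$\Delta_l=\kappa_c\tau l-\ln\kappa_d$$
are required to be positive. The model is a uniform grid together with a clock. The later extensions to networks [10, 11] keep both this model and this condition. For precision $\varepsilon$, the estimates in [1] call for at least a constant times $p_2\,(p_1M/(\varepsilon\Delta_{\min}))^n$ states, where $\Delta_{\min}$ is the smallest margin (cf. Remark 6).

This paper finds the optimal order, as $\varepsilon\to0$, for systems whose Lyapunov function is the Euclidean distance and whose finitely many inputs act at the impulses. For $n\ge3$ and $\Delta_{\min}\le1$, the worst-case size is
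$$p\left(\frac{M}{\varepsilon\Delta}\right)^{n}$$
up to factors depending only on $n$, with $\Delta$, $M$, and $p$ given in (3) and (4). In particular, without control inputs and with $\kappa_c\neq0$, the coefficient of $\varepsilon^{-n}$ stays bounded as $\kappa_d$ approaches the boundary of the dwell-time condition.

First, we show that every contraction of a ball has a forward-invariant cover by $O(\delta^{-n})$ sets of small diameter $\delta$, with a constant independent of the contraction rate. The worst dwell time can therefore be tracked without accumulating any error, which gives the upper bound for every norm. Second, we show that two different impulses, of which the model must follow every sequence, can already force the full cost of rounding. A timing uncertainty of one sampling period supplies such a pair. The proof turns an arbitrary complete model into a finite set carrying many pseudo-orbits, and bounds their number by a spectral gap. To our knowledge both bounds are new. Finally, we evaluate them for a storage-delivery process.

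## 2. Notation and Preliminaries

### 2.1. Notation

We write $[i;j]=\{i,\dots,j\}$. Throughout, $|\cdot|$ is a norm on $\mathbb R^n$, $B$ is its closed unit ball, and $|\cdot|_*$ is the dual norm. The infinity norm is $\|\cdot\|_\infty$, and $\mathbf b_1,\dots,\mathbf b_n$ is the standard basis.

A *$\delta$-net* of a bounded set is a maximal subset with pairwise distances at least $\delta$. Every point of the set is within $\delta$ of the net. By comparing volumes, a $\delta$-net of a subset of a ball of radius $R$ has at most $(1+2R/\delta)^n$ points.

We use two classical theorems [20]. By Rademacher's theorem, Lipschitz maps are differentiable almost everywhere. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

### 2.2. Nonlinear Impulsive Systems

**Definition 1.** An impulsive system $\Sigma$ with jump parameters $\tau>0$ and integers $1\le p_1\le p_2$ is given by
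$$
\Sigma:\begin{cases}\dot{\mathbf x}(t)=f(\mathbf x(t)), & t\notin\Omega,\\ \mathbf x(t)=g(\mathbf x(t^-),\nu(t)), & t\in\Omega.\end{cases}\tag{1}
$$
Here $f$ is locally Lipschitz and forward complete, $\nu$ takes values in a finite nonempty set $\mathbb U$, and consecutive elements of $\Omega$ differ by $l\tau$ for some $l\in[p_1;p_2]$. We denote by $\varphi_l$ the flow of $f$ over time $l\tau$.

A pair $(l,u)\in[p_1;p_2]\times\mathbb U$ is called an *event*, and its *return map* is $G_{l,u}=g(\varphi_l(\cdot),u)$. Systems without control correspond to $\operatorname{card}\mathbb U=1$.

## 3. Transition Systems and Complete Symbolic Models

**Definition 2.** A transition system $T=(X,X_0,U,\mathcal F,\mathbb R^n,\mathcal H)$ has states $X$, initial states $X_0\subseteq X$, inputs $U$, a set-valued transition map $\mathcal F:X\times U\rightrightarrows X$, and an output map $\mathcal H:X\to\mathbb R^n$. A *run* is an infinite sequence $x_0,x_1,\dots$ with $x_0\in X_0$ and $x_{t+1}\in\mathcal F(x_t,u_t)$ for some inputs $u_t$. Two runs are *$\varepsilon$-close* if their outputs are within $\varepsilon$ at every step.

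We use the transition system of [1], started in the unit ball.

**Definition 3.** The system $T_\tau(\Sigma)$ has states $(x,l)\in\mathbb R^n\times[0;p_2]$, initial states $B\times\{0\}$, inputs $\mathbb U$, and output $x$. Under input $u$, its transitions are:

- Flow scenario: $(x,l)\to(\varphi_1(x),l+1)$ if $l<p_2$;
- Jump scenario: $(x,l)\to(g(x,u),0)$ if $l\ge p_1$.

A *cycle* of a run lasts from a state with clock $0$ until the next jump. If the cycle has *starting point* $x$, its output at clock $l$ is $\varphi_l(x)$.

**Definition 4.** A transition system $\hat T$ with finitely many states is an *$\varepsilon$-complete model* of $\Sigma$ if every run of $T_\tau(\Sigma)$ is $\varepsilon$-close to a run of $\hat T$, and conversely. We denote by $N(\Sigma,\varepsilon)$ the least number of states of such a model.

The model is *$\varepsilon$-bisimilar* to $T_\tau(\Sigma)$ if it has inputs $\mathbb U$ and there is a relation between the two state sets such that:

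- related states have outputs within $\varepsilon$;
- each initial state of either system is related to an initial state of the other;
- for related states and each $u$, every $u$-successor of either state is related to a $u$-successor of the other.

Such a relation is also an approximate alternating bisimulation in the sense of [1, 6], and it implies $\varepsilon$-completeness. We prove the upper bound for bisimilarity and the lower bound for completeness. In the lower bound, the model may be nondeterministic and need not contain a grid or a clock.

## 4. Construction of Symbolic Models

**Assumption 5.** There are $\kappa_c\in\mathbb R$ and $\kappa_d>0$ such that, with $a=e^{-\kappa_c\tau}$,
$$|\varphi_1(x)-\varphi_1(x')|\le a|x-x'|,\qquad |g(x,u)-g(x',u)|\le\kappa_d|x-x'|$$
for all $x,x',u$, and
$$\Delta_l:=\kappa_c\tau l-\ln\kappa_d>0\quad\text{for } l\in\{p_1,p_2\}.\tag{2}$$
Moreover, $G_{l,u}(B)\subseteq B$ for every event.

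The first part follows from the hypotheses of [1] with $V(x,x')=|x-x'|$. It makes $G_{l,u}$ a contraction with constant $e^{-\Delta_l}$. The last part is a normalization, since finitely many contractions map every sufficiently large ball into itself.

List the margins $\Delta_l$ of all events $(l,u)$ in nondecreasing order, with repetitions. Let $\Delta_{\min}$ be the first entry. Let $\Delta$ be the second entry capped at $1$, or $1$ if there is no second entry. Explicitly,
$$
\Delta=\begin{cases}\min\{1,\Delta_{\min}\} & \text{if }\operatorname{card}\mathbb U\ge2,\\ \min\{1,\Delta_{\min}+|\kappa_c|\tau\} & \text{if }\operatorname{card}\mathbb U=1,\ p_1<p_2,\\ 1 & \text{if }\operatorname{card}\mathbb U=1,\ p_1=p_2.\end{cases}\tag{3}
$$
We also set
$$
M=\max\{1,a^{p_2}\},\qquad p=\begin{cases}p_2 & \text{if }\kappa_c\le0,\\ \min\{p_2,\ p_1+\lceil\Delta/(\kappa_c\tau)\rceil\} & \text{if }\kappa_c>0.\end{cases}\tag{4}
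$$

**Remark 6.** Let $V$ be the distance in the infinity or Euclidean norm. In each of the three cases of [1, Section 4], the precision certified for a grid of mesh $\eta$ is at least $M\eta/(1-\lambda_f)$, where $\lambda_f$ is the one-step rate of the simulation function. At the worst dwell time $l$, this rate satisfies $\lambda_f^{l+1}\ge e^{-\Delta_{\min}}$. Certifying precision $\varepsilon$ therefore requires $\eta\le\varepsilon\Delta_{\min}/(M(p_1+1))$. On a domain containing $B$, the number of states is then of order at least $p_2(p_1M/(\varepsilon\Delta_{\min}))^n$. ◇

To remove the dependence on $\Delta_{\min}$, we use coordinates in which a contraction either copies a coordinate exactly or contracts it by a fixed factor. They are provided by the next lemma. Its update resembles the repeated orthonormalization used to compute Lyapunov exponents [12], except that a coordinate is left untouched until it has degenerated.

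Put $s_j=100^{-j}$ and $L=5\cdot100^n$. Call linear functionals $\xi=(\xi_1,\dots,\xi_n)$ a *frame* if, for every $j$,
$$|\xi_j|_*\le s_j,\qquad \operatorname{dist}\big(\xi_j,\operatorname{span}\{\xi_i:i<j\}\big)\ge s_j/4,\tag{5}$$
where the distance is taken in the dual norm.

**Lemma 7.**

*(i) Every frame satisfies $|v|\le L\|\xi(v)\|_\infty$ for all $v$.*

*(ii) If $|\zeta_j|_*\le s_j$ for $j\in[1;n]$, there is a frame $\xi$ such that, for each $j$, either $\xi_j=\zeta_j$ or $|\zeta_j(v)|\le\frac13\|\xi(v)\|_\infty$ for all $v$.*

*Proof.* Suppose that (5) holds for $j\le m$, and let $\zeta=\sum_{i\le m}\beta_i\xi_i$. Then $|\beta_m|s_m\le4|\zeta|_*$, and so $|\zeta-\beta_m\xi_m|_*\le5|\zeta|_*$. Repeating this gives
$$|\beta_i|\le4\cdot5^{m-i}\,|\zeta|_*/s_i.\tag{6}$$
For $m=n$ and $|\zeta|_*=1$ we get $\sum_i|\beta_i|\le L$, which proves (i) by duality.

For (ii), suppose that $\xi_1,\dots,\xi_{j-1}$ have been chosen. Let $W$ be their span, let $\omega\in W$ be nearest to $\zeta_j$, and put $d=|\zeta_j-\omega|_*$. If $d\ge s_j/4$, set $\xi_j=\zeta_j$.

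Otherwise, choose $\xi_j$ such that
$$|\xi_j|_*=\operatorname{dist}(\xi_j,W)=s_j,\qquad \zeta_j=\omega+(d/s_j)\,\xi_j.$$
For $d>0$, the second equation defines $\xi_j$ and the first follows. For $d=0$, any solution of the first will do, and one exists because $W$ is a proper subspace. Since $|\omega|_*\le5s_j/4$, inequality (6) bounds the coefficient of $\xi_i$ in $\omega$ by $20^{-(j-i)}$. The absolute values of the coefficients of $\zeta_j$ thus sum to at most $\frac1{19}+\frac14<\frac13$. ∎

**Proposition 8.** *There is a constant $C_1$, depending only on $n$, with the following property. Let $F:B\to B$ have Lipschitz constant $\sigma\in(0,1)$. For all sufficiently small $\delta>0$, depending on $F$, the ball $B$ has a cover $\mathcal C$ by at most $C_1\delta^{-n}$ nonempty subsets of diameter at most $\delta$, such that $F$ maps each member of $\mathcal C$ into a member of $\mathcal C$.*

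*Proof.* Normalize volume so that $\operatorname{vol}B=1$. Choose an integer $m\ge1$ with $2\sigma^m\le(1-\sigma)/m$. Let $B_*$ be the set of points of $B$ within $2\sigma^m$ of the fixed point of $F$. Then
$$F^m(B)\subseteq B_*,\qquad F(B_*)\subseteq B_*,\qquad \operatorname{vol}B_*\le1/m.$$

*Step 1: almost linear pieces.* Put $\theta=1/(9Lm)$. By Rademacher's and Egorov's theorems, there are $\varrho>0$ and a Borel set of volume at least $1-1/m$ whose points $x$ satisfy
$$|F(x')-F(x)-DF(x)(x'-x)|\le\tfrac\theta2|x'-x|\quad\text{for } x'\in B,\ |x'-x|\le\varrho.$$
Remove $B_*$ from this set. Split the rest into finitely many Borel pieces $P_i$ of diameter at most $\varrho$, on each of which $DF$ varies by at most $\theta/2$. We obtain linear maps $A_i$ of norm at most $1$ with
$$|F(x)-F(x')-A_i(x-x')|\le\theta|x-x'|\quad\text{for }x,x'\in P_i.\tag{7}$$

Let $E_\emptyset=B\setminus\bigcup_iP_i$. It contains $B_*$ and has volume at most $2/m$. For words $w$ in the indices $i$, define $E_{iw}=P_i\cap F^{-1}(E_w)$. The sets $E_w$ with length $|w|\le m$ partition $B$.

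Choose compact sets $K_w\subseteq E_w$ of total volume at least $1-1/m$. Going from the longest words to the shortest, add $F(K_{iw})$ to $K_w$ for every $i$. The sets remain compact subsets of $E_w$, and now $F(K_{iw})\subseteq K_w$. Put $K=\bigcup_wK_w$. None of these choices depends on $\delta$.

*Step 2: coordinates.* We define frames $\xi^w$ and maps $y^w:B\to\mathbb R^n$ recursively. Let $y^\emptyset=\xi^\emptyset$ be any frame. Obtain $\xi^{iw}$ by applying Lemma 7(ii) to $\zeta_j=\xi_j^w\circ A_i$. Call $j$ *copied* if $\xi^{iw}_j=\zeta_j$, and set
$$y_j^{iw}=\begin{cases}y_j^w\circ F & \text{if $j$ is copied},\\ \xi_j^{iw} & \text{otherwise.}\end{cases}$$
Every $y_j^w$ is $1$-Lipschitz. We claim that
$$|y_j^w(x)-y_j^w(x')-\xi_j^w(x-x')|\le|w|\,\theta\,|x-x'|\quad\text{for }x,x'\in K_w.\tag{8}$$
This is clear for the empty word. If it holds for $w$, then (7) gives, for $x,x'\in K_{iw}$ and every $j$,
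$$|y_j^w(F(x))-y_j^w(F(x'))-\zeta_j(x-x')|\le(|w|+1)\,\theta\,|x-x'|.\tag{9}$$
This is (8) for the copied coordinates of $iw$. The other coordinates are linear, so the claim follows.

By Lemma 7(i) and the choice of $\theta$, the right side of (8) is at most $\frac19\|\xi^w(x-x')\|_\infty$. Hence, on $K_w$,
$$\|y^w(x)-y^w(x')\|_\infty\ge\tfrac89\|\xi^w(x-x')\|_\infty\ge\tfrac{8}{9L}|x-x'|.\tag{10}$$
If $j$ is not copied, then (9), (10), and Lemma 7(ii) give, on $K_{iw}$,
$$|y_j^w(F(x))-y_j^w(F(x'))|\le\big(\tfrac13+\tfrac19\big)\|\xi^{iw}(x-x')\|_\infty\le\tfrac12\|y^{iw}(x)-y^{iw}(x')\|_\infty.\tag{11}$$

*Step 3: cells.* Put $\eta=\delta/(3L)$. The *cells of type $w$* are the nonempty sets
$$C_{w,z}=\{x\in K_w:\|y^w(x)-z\|_\infty\le\eta\},\qquad z\in\eta\mathbb Z^n.$$
They cover $K_w$ and, by (10), have diameter at most $\delta$.

We have $F(C_{iw,z})\subseteq C_{w,z'}$ for a suitable $z'$. Indeed, for copied $j$ take $z'_j=z_j$. For any other $j$, inequality (11) places the values of $y_j^w\circ F$ on the cell in an interval of length $\eta$. Take for $z'_j$ a point of $\eta\mathbb Z$ nearest to its midpoint.

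Since $K_w$ is compact, the volume of its $\eta/2$-neighborhood tends to $\operatorname{vol}K_w$ as $\delta\to0$. An $\eta$-net of $K_w$ thus has at most $(\operatorname{vol}K_w+o(1))(2/\eta)^n$ points. A ball of radius $\eta$ around one of them meets at most $5^n$ cells of type $w$, because the coordinates are $1$-Lipschitz. So there are at most $(1+o(1))(10/\eta)^n$ cells in total, and at most $(2/m+o(1))(10/\eta)^n$ of type $\emptyset$.

*Step 4: the remaining points.* Let $Z$ be a $\delta$-net of $\{x\in B:\operatorname{dist}(x,K)>\delta\}$. The open balls of radius $\delta/2$ around its points are disjoint and lie in $(1+\delta/2)B\setminus K$. Hence $\operatorname{card}Z\le(1/m+o(1))(2/\delta)^n$.

Call the cells of type $\emptyset$ and the singletons of $Z$ *terminal sets*. For each terminal set $C$, add $C,F(C),\dots,F^{m-1}(C)$ to the family of cells. The factor $m$ cancels, so this adds at most
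$$(2+o(1))(10/\eta)^n+(1+o(1))(2/\delta)^n$$
sets, each of diameter at most $\delta$.

Finally, add the *core sets* $B_*\cap(z+\delta B)$, where $z$ ranges over a $(1-\sigma)\delta$-net of $B_*$. There are at most $(1+2/\delta)^n$ of them, because $B_*$ lies in a ball of radius $1-\sigma$. Any subset of $B_*$ lying within $\sigma\delta$ of one point of $B_*$ is contained in a core set. This applies to $F^m(C)$ for terminal $C$, and to the image of a core set.

We now have $O(\delta^{-n})$ sets of diameter at most $2\delta$, with a constant depending only on $n$. Each is mapped by $F$ into one of them, and every point of $B$ is within $\delta$ of a point of their union. Replace each set $C$ by $B\cap(C+\delta B)$. Since $F$ is $1$-Lipschitz, the inclusions persist, and we obtain a cover by sets of diameter at most $4\delta$. Replacing $\delta$ by $\delta/4$ finishes the proof. ∎

We can now define the model. Fix an event $\mathsf e_*$ of margin $\Delta_{\min}$, with dwell time $p_1$ if $\kappa_c>0$ and $p_2$ otherwise. Its dwell time is at most $p$. As in multirate models [7], we avoid rounding at every sampling instant.

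**Definition 9.** Put $r=\varepsilon/(2M)$ and $\delta=r\Delta/2$. Let $\mathcal C$ be the cover in Proposition 8 for the return map $F$ of $\mathsf e_*$, and choose a point $x_C$ in each $C\in\mathcal C$. For $i\ge1$, let $Z_i$ be a $2^{i-1}\delta$-net of $B$. The model $\hat T_\tau(\Sigma)$ has inputs $\mathbb U$ and:

- states $(C,l)$ for $C\in\mathcal C$ and $l\in[0;p]$, with *base point* $b=x_C$;
- states $(z,l)$ for $z\in Z_i$ and $2^{i-1}p<l\le\min\{2^ip,p_2\}$, with base point $b=z$;
- initial states $(C,0)$, and output $\varphi_l(b)$;
- Flow scenario ($l<p_2$): the clock increases by one and the first component is kept, except that for $l=2^{i-1}p$ it is replaced by a point of $Z_i$ within $2^{i-1}\delta$ of $b$;
- Jump scenario ($l\ge p_1$): the successor is $(C',0)$, where $C'\supseteq F(C)$ if $(l,u)=\mathsf e_*$, and $C'\ni G_{l,u}(b)$ otherwise.

**Theorem 10.** *Let $n\ge2$, and let $\Sigma$ satisfy Assumption 5 for some norm. For all sufficiently small $\varepsilon>0$, depending on $\Sigma$, the model $\hat T_\tau(\Sigma)$ is $\varepsilon$-bisimilar to $T_\tau(\Sigma)$ and has at most*
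$$C_2\,p\left(\frac{M}{\varepsilon\Delta}\right)^n$$
*states, where $C_2$ depends only on $n$. For $n=1$, the same holds with $p_2$ in place of $p$.*

*Proof.* For $x\in B$, relate $(\varphi_l(x),l)$

- to $(C,l)$, if $|x-x'|\le r$ for some $x'\in C$;
- to $(z,l)$, where $2^{i-1}p<l\le2^ip$, if $|x-z|\le r+2^i\delta$.

In the first case $|x-b|\le r+\delta$. The condition on initial states holds because $\mathcal C$ covers $B$ by nonempty sets. Related states enable the same scenarios, and each scenario and input gives one successor. It remains to check the outputs and the two scenarios.

The flow scenario preserves the relation, since the distance to the base point increases only at $l=2^{i-1}p$, from at most $r+2^{i-1}\delta$ to at most $r+2^i\delta$.

- **Case 1: $l\le p$.** The outputs differ by at most $M(r+\delta)\le\varepsilon$. For the event $\mathsf e_*$, we have $F(x')\in C'$ and $|F(x)-F(x')|\le r$. Every other event has margin at least $\Delta$, so
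$$|G_{l,u}(x)-G_{l,u}(b)|\le e^{-\Delta}\,r(1+\Delta/2)\le r.$$

- **Case 2: $l>p$.** Then $p<p_2$, so (4) gives $p\ge p_1+1$ and $\kappa_c\tau\ge\Delta/p$. Hence $\Delta_p\ge\Delta$, and
$$\Delta_l\ge l\Delta/p,\qquad a^l\le e^{-l\Delta/p}.$$
On the other hand, $|x-b|\le r(1+2^{i-1}\Delta)\le re^{l\Delta/p}$. Both the output error and $|G_{l,u}(x)-G_{l,u}(b)|$ are therefore at most $r$.

This proves bisimilarity. For $p_2\delta\le1$, the number of states is at most
$$(p+1)C_1\delta^{-n}+\sum_{i\ge1}2^{i-1}p\left(\frac{3}{2^{i-1}\delta}\right)^n.$$
For $n\ge2$, the sum is at most $2\cdot3^np\,\delta^{-n}$. For $n=1$, use instead that each clock value $l>p$ carries at most $3/\delta$ states. Substituting $\delta=\varepsilon\Delta/(4M)$ gives the result. ∎

## 5. Optimality of the Construction

In this section the norm is Euclidean. We first show that any family of contractions with the right constants occurs as the family of return maps of an impulsive system.

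**Lemma 11.** *Fix parameters satisfying (2), and maps $G_{l,u}:B\to B$ with Lipschitz constants at most $e^{-\Delta_l}$. Some system satisfying Assumption 5 has these return maps on $B$. Moreover, $\varphi_l(x)=a^lx+\varphi_l(0)$, and the sets $\varphi_l(B)$, $l\in[0;p_2]$, are at mutual distance at least $1$.*

*Proof.* Take $f(x)=-\kappa_cx+v\mathbf b_1$, so that $\varphi_l(0)=v\mathbf b_1\int_0^{l\tau}e^{-\kappa_ct}dt$. For large $v$, the balls $\varphi_l(B)$ are at mutual distance at least $1+2/\kappa_d$.

On $\varphi_l(B)$, $l\in[p_1;p_2]$, set $g(\cdot,u)=G_{l,u}\circ\varphi_l^{-1}$. Within one ball, its Lipschitz constant is at most $e^{-\Delta_l}a^{-l}=\kappa_d$. The same bound holds between different balls, since all values lie in $B$. Extend $g(\cdot,u)$ by Kirszbraun's theorem and compose with the nearest-point projection onto $B$. ∎

The next lemma rests on the following theorem of Margulis, Sullivan, and Drinfeld [13, 14, 15]; see also [16].

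> For $n\ge3$ and $\lambda>0$, there is a finite list of rotations of $\mathbb R^n$ whose averaging operator has norm at most $\lambda$ on the mean-zero functions in $L^2(S^{n-1})$.

The theorem is usually stated for some $\lambda<1$, and powers of the operator give every $\lambda$. Estimate (12) below is an elementary instance of the high-frequency bounds for random isometries studied by Lindenstrauss and Varjú [17]. The counting step adapts the expander-walk argument of [18].

**Lemma 12.** *For $n\ge3$, there are isometries $h_0,\dots,h_{k-1}$ of $\mathbb R^n$, with $k\ge2$, and $\gamma>0$, all depending only on $n$, such that:*

*(i) If $|y|\le\frac12$, then $|h_j(y)|\le\frac12$ for at least $k/(2n)$ indices $j$.*

*(ii) Let $\sigma\in[\frac12,1]$, $\delta>0$, and let $P\subset\mathbb R^n$ be finite with $\delta^n\operatorname{card}P\le\gamma$. For every $m\ge1$, at most $(k/(4n))^m\operatorname{card}P$ words $j_0\dots j_{m-1}$ admit points $z_0,\dots,z_m\in P$ with*
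$$\sum_{t<m}|z_{t+1}-\sigma h_{j_t}(z_t)|\le m\delta.$$

*Proof.* Take a list of rotations as above, with $\lambda$ to be fixed at the end. Let the $h_j$ be the maps
$$x\mapsto R'(Rx+v),$$
listed with repetitions, where $R,R'$ range over the list and $v$ over the $2n$ vectors $\pm\mathbf b_i/(4\sqrt n)$.

For (i), fix $R$ and $R'$. If $|y|\le\frac14$, every $v$ works. Otherwise some $v$ satisfies $\langle Ry,v\rangle\le-|y||v|/\sqrt n\le-|v|^2$, and then $|Ry+v|\le|y|$.

For (ii), consider the operator $\mathcal U\chi=\frac1k\sum_j\chi\circ h_j$ on $L^2(\mathbb R^n)$. We first find $\gamma>0$ such that
$$|\langle\psi,\mathcal U\chi\rangle|\le4\lambda\|\psi\|_2\|\chi\|_2\tag{12}$$
whenever $\psi$ vanishes outside a set of Lebesgue measure at most $\gamma$.

Let $\mathcal A$ be the average over the list of rotations, $\mathcal P$ the orthogonal projection onto radial functions, and $\mathcal T_v\chi=\chi(\cdot+v)$. Polar coordinates give $\|\mathcal A-\mathcal P\|\le\lambda$. The operator $\mathcal U$ is the average of $\mathcal A\mathcal T_v\mathcal A$ over $v$, and each of these is within $2\lambda$ of $\mathcal P\mathcal T_v\mathcal P$. The latter equals $\mathcal P$ followed by the Fourier multiplier
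$$\mu(\xi)=\int_{S^{n-1}}e^{2\pi i|\xi|\langle v,\vartheta\rangle}\,d\vartheta,$$
where $d\vartheta$ is the uniform probability measure. We have $|\mu|\le1$, and $\mu(\xi)\to0$ as $|\xi|\to\infty$.

Choose a ball $\Lambda$ outside which $|\mu|\le\lambda$, and let $\gamma$ be $\lambda^2$ divided by its measure. Since $\|\hat\psi\|_\infty^2\le\|\psi\|_1^2\le\gamma\|\psi\|_2^2$, the $L^2$ norm of $\hat\psi$ on $\Lambda$ is at most $\lambda\|\psi\|_2$. Thus $\|\mu\hat\psi\|_2\le2\lambda\|\psi\|_2$, and (12) follows.

Now let $P'$ be a $\delta$-net of $P$. Moving each $z_t$ to $P'$ raises the total error to at most $3m\delta$. Define a matrix indexed by $P'$:
$$A(z,z')=\frac1k\sum_j e^{-|z'-\sigma h_j(z)|/\delta}.$$
Each word counted in (ii) contributes at least $k^{-m}e^{-3m}$ to the sum of the entries of $A^m$. So there are at most $(ke^3\|A\|)^m\operatorname{card}P$ such words, where $\|A\|$ is the spectral norm.

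To bound $\|A\|$, take nonnegative unit vectors $\alpha,\beta\in\ell^2(P')$, and put
$$\psi(x)=\sum_z\alpha_z\mathbf 1_{\{|x-z|<\delta/2\}},\qquad \chi(x)=\sum_{z'}\beta_{z'}e^{-|\sigma x-z'|/\delta}.$$
Let $\omega\le1$ be the measure of a ball of diameter $1$. Then $\|\psi\|_2^2=\omega\delta^n$, and $\psi$ vanishes outside a set of measure at most $\gamma$. Because $P'$ is $\delta$-separated, $\sum_{z'}e^{-|\sigma x-z'|/\delta}$ is bounded in terms of $n$ alone. The Cauchy–Schwarz inequality and $\sigma\ge\frac12$ therefore give $\|\chi\|_2^2\le C\delta^n$, with $C$ depending only on $n$. The triangle inequality gives
$$\langle\psi,\mathcal U\chi\rangle\ge e^{-1/2}\,\omega\delta^n\,\alpha^{\mathsf T}A\beta.$$
By (12), $\|A\|\le C'\lambda$, where $C'$ depends only on $n$ and not on the list of rotations. Fixing $\lambda=1/(4ne^3C')$ proves (ii). ∎

We also need the Steiner point [19]. For a nonempty bounded set $C\subset\mathbb R^n$, let $u_C(\vartheta)=\sup_{y\in C}\langle y,\vartheta\rangle$, and put
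$$w(C)=\int_{S^{n-1}}u_C(\vartheta)\,d\vartheta,\qquad S(C)=n\int_{S^{n-1}}\vartheta\,u_C(\vartheta)\,d\vartheta.$$
Then $0\le w(C)\le\frac12\operatorname{diam}C$. For an isometry $h$ and $\sigma>0$, we have $w(\sigma h(C))=\sigma w(C)$ and $S(\sigma h(C))=\sigma h(S(C))$. Since $u_C$ increases with $C$, it follows that
$$\sigma h(C)\subseteq C'\ \Longrightarrow\ |S(C')-\sigma h(S(C))|\le n\big(w(C')-\sigma w(C)\big).\tag{13}$$

**Theorem 13.** *For every $n\ge3$ there is $c>0$, depending only on $n$, with the following property. For all $\tau,p_1,p_2,\mathbb U,\kappa_c,\kappa_d$ with $0<\Delta_{\min}\le1$, there is a system $\Sigma$ satisfying Assumption 5 in the Euclidean norm, with these parameters, such that*
$$N(\Sigma,\varepsilon)\ge c\,p\left(\frac{M}{\varepsilon\Delta}\right)^n\qquad\text{for all }0<\varepsilon\le c.$$

*Proof.* Take $k$, $h_j$, and $\gamma$ from Lemma 12. Put
$$\rho=2^{-k}/20,\qquad \bar\Delta=(\ln2)/(2k),\qquad o_j=2^{-j-1}\mathbf b_1,$$
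and let $\varepsilon\le\rho/40$. The sets
$$Y_0=\tfrac13B,\qquad Y_1=o_0+\rho B,\qquad Y_2=\{-\mathbf b_1\}$$
are at mutual distance greater than $\frac18$.

We will apply Lemma 11 with one event $\mathsf e_0$ mapping $B$ into $Y_0$, at most one event $\mathsf e_1$ mapping $B$ into $Y_1$, and all other return maps constant with value $-\mathbf b_1$.

Consider any $\varepsilon$-complete model of such a system, and discard the states that lie on no run. Every finite path of the model is then part of a run. The output of each state is within $\varepsilon$ of exactly one set $\varphi_l(B)$, and we call $l$ its *clock*. A transition into a state of clock $0$ is a *jump*. The output of its target is within $\varepsilon$ of exactly one $Y_i$, and we call $i$ its *letter*.

A concrete run that is $\varepsilon$-close to a run of the model has the same clocks. It uses the event $\mathsf e_i$ exactly at the jumps with letter $i$, for $i=0,1$.

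Fix $l\in[0;p-1]$, and let $Q$ be the set of states of clock $l$. It suffices to prove that $\operatorname{card}Q\ge c(M/(\varepsilon\Delta))^n$. Let $l_0=p_2$ if $\kappa_c\le0$, and $l_0=\max\{p_1,p-1\}$ otherwise. By (4),
$$l_0\ge p-1,\qquad \Delta_{l_0}\le\Delta_{\min}+\Delta.\tag{14}$$

**Case 1: $\Delta>\bar\Delta$.** Let $\mathsf e_0$ have dwell time $l_0$ and return map $x\mapsto x/8$. This is allowed because $\Delta_{l_0}\le2$. No event $\mathsf e_1$ is used.

For $x\in B$, consider the concrete run that starts at $x$ and repeats $\mathsf e_0$. Choose an $\varepsilon$-close run of the model, and let $q(x)\in Q$ be its state at clock $l$ in the second cycle. If $q(x)=q(x')$, follow the first run up to this state and the second run afterwards. The resulting run is $\varepsilon$-close to a concrete run that repeats $\mathsf e_0$ from some $x''$.

Compare outputs in the first and third cycles, at clock $0$ if $\kappa_c>0$ and at clock $p_2$ otherwise. This gives $M|x-x''|\le2\varepsilon$ and $M|x'-x''|/64\le2\varepsilon$. Hence $|x-x'|\le130\varepsilon/M$. By comparing volumes,
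$$\operatorname{card}Q\ge\left(\frac{M}{130\varepsilon}\right)^n\ge\left(\frac{\bar\Delta}{130}\right)^n\left(\frac{M}{\varepsilon\Delta}\right)^n.$$

**Case 2: $\Delta\le\bar\Delta$.** Now $\Delta_{\min}\le\Delta$. If $\operatorname{card}\mathbb U\ge2$, let $\mathsf e_0,\mathsf e_1$ be two events with dwell time $l_0$. Otherwise $p_1<p_2$ and $\Delta=\Delta_{\min}+|\kappa_c|\tau$, and we take the events with dwell times $p-1$ and $p$.

In both situations, the two margins are at most $2\Delta$ and the two dwell times are at least $p-1$; see (14). If $\kappa_c\le0$, both dwell times $l'$ also satisfy $a^{l'}\ge Me^{-\Delta}\ge M/2$.

*Step 1: encoding the isometries by two maps.* Put $s=e^{-2\Delta}$ and $\sigma=s^k$, so that $\sigma\ge\frac12$ and $s\ge\frac23$. Let $\Pi$ be the nearest-point projection onto $B$, and put $H_j=\sigma\,\Pi\circ h_j$. On the balls $D_j=o_j+s^j\rho B$, define
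$$G_0(o_j+x)=o_{j+1}+sx\quad(j\le k-2),\qquad G_1(o_j+s^j\rho y)=o_0+\rho H_j(y)\quad(j\le k-1).$$

Both maps are $s$-Lipschitz on each ball. For $i\ne j$, put $d=|o_i-o_j|\ge20\rho$. Points of $D_i$ and $D_j$ are at least $0.9d$ apart, while their images are at most $0.6d$ apart. So both maps are $s$-Lipschitz on their domains. Extend them to $B$ by Kirszbraun's theorem, and project onto $Y_0$ and $Y_1$ respectively. This leaves the prescribed values unchanged. Use $G_0,G_1$ as the return maps of $\mathsf e_0,\mathsf e_1$.

The sequence of letters $0^j1$ acts on starting points by $W_j=G_1\circ G_0^j$, and
$$W_j(o_0+\rho y)=o_0+\rho H_j(y)\qquad\text{for }y\in B,\ j\in[0;k-1].\tag{15}$$

*Step 2: a set for each state.* Draw an edge $q\xrightarrow{j}q'$ between states of $Q$ if the model has a path from $q$ to $q'$ whose jumps have the letters $0^j1$. Let $C_q\subseteq B$ consist of the points
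$$\lim_{t\to\infty}H_{j_1}\circ\dots\circ H_{j_t}(0),$$
over all left-infinite paths $\cdots\xrightarrow{j_2}\cdot\xrightarrow{j_1}q$ in this graph. The limits exist because the $H_j$ are contractions. The set $C_q$ may be empty. We claim that each edge $q\xrightarrow{j}q'$ satisfies
$$H_j(C_q)\subseteq C_{q'},\qquad \operatorname{diam}H_j(C_q)\le r:=\frac{4\varepsilon}{\rho M}.\tag{16}$$

The inclusion is immediate. For the diameter, fix a path of the model realizing the edge. Take $y\in C_q$ and a left-infinite path defining it. For each $t$, some run of the model follows the last $t$ edges of that path and then the fixed path. Take an $\varepsilon$-close concrete run, and let $x_t$ be the starting point of the cycle in which the fixed path begins. By (15), both $x_t$ and $o_0+\rho y$ lie in $W_{j_1}\circ\dots\circ W_{j_t}(B)$, which has diameter at most $2s^t$. Hence $x_t\to o_0+\rho y$.

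- If $\kappa_c>0$, then $M=1$. The output just after the last jump of the fixed path is within $\varepsilon$ of $W_j(x_t)$, and so of $o_0+\rho H_j(y)$. This output does not depend on $y$. Therefore $\operatorname{diam}H_j(C_q)\le2\varepsilon/\rho$.
- If $\kappa_c\le0$, consider the output just before the first jump of the fixed path, at some clock $l'$. It is within $\varepsilon$ of $\varphi_{l'}(o_0+\rho y)$. Since $a^{l'}\ge M/2$, we get $\operatorname{diam}C_q\le r$.

As $H_j$ is $1$-Lipschitz, this proves (16). Note that $r\le\frac1{10}$.

Call the edge *good* if $C_q$ contains a point $y$ with $|h_j(y)|\le\frac34$. In that case $\Pi(h_j(C_q))$ has diameter at most $2r<\frac14$, so it lies in the interior of $B$. Thus $\Pi$ moves no point of $h_j(C_q)$. It follows that $H_j=\sigma h_j$ on $C_q$ and $\operatorname{diam}C_q\le2r$. By (13), a good edge satisfies
$$w(C_q)\le r,\qquad |S(C_{q'})-\sigma h_j(S(C_q))|\le n\big(w(C_{q'})-\sigma w(C_q)\big).\tag{17}$$

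*Step 3: many pseudo-orbits.* Given a word $j_0j_1\dots$, put $y_0=0$ and $y_{t+1}=H_{j_t}(y_t)$. Call the word *safe* if $|h_{j_t}(y_t)|\le\frac12$ at every position $t$. By Lemma 12(i), each finite safe word has at least $k/(2n)$ safe extensions by one symbol.

An infinite safe word defines a concrete run from $o_0$ with letters $0^{j_0}1\,0^{j_1}1\dots$. An $\varepsilon$-close run of the model gives a path $q_0\xrightarrow{j_0}q_1\xrightarrow{j_1}\cdots$. Put $N=\operatorname{card}Q$. Some state repeats among $q_0,\dots,q_N$, so a left-infinite path ends at $q_N$ and $C_{q_N}\neq\emptyset$. By (16), for $t\ge N$ the set $C_{q_t}$ contains a point within $2\sigma^{t-N}$ of $y_t$. All edges are therefore good from some time $t_0$ on, and $t_0$ does not depend on the word.

For $t\ge t_0$, write $z_t=S(C_{q_t})$, and put $\delta=2n(1-\sigma)r$. Summing (17) and telescoping, we obtain, for $m\ge1/(1-\sigma)$,
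$$\sum_{t=t_0}^{t_0+m-1}|z_{t+1}-\sigma h_{j_t}(z_t)|\le n\big(r+m(1-\sigma)r\big)\le m\delta.$$
All the $z_t$ belong to $P=\{S(C_q):q\in Q,\ C_q\ne\emptyset\}$, which has at most $N$ points.

Fix one safe word of length $t_0$. It has at least $(k/(2n))^m$ safe continuations of length $m$, each of which extends to an infinite safe word. All these continuations are counted in Lemma 12(ii). If $N\delta^n\le\gamma$, we would get $2^m\le N$ for all large $m$, which is impossible. Since $1-\sigma\le2k\Delta$, we conclude that
$$\operatorname{card}Q>\gamma\,\delta^{-n}\ge\gamma\left(\frac{\rho}{16nk}\right)^n\left(\frac{M}{\varepsilon\Delta}\right)^n.$$

In both cases the system does not depend on $l$ or $\varepsilon$, and the constants depend only on $n$. Summing over the $p$ values of $l$ completes the proof. ∎

Theorems 10 and 13 together give the optimal order.

**Corollary 14.** *Let $n\ge3$ and $0<\Delta_{\min}\le1$. With the supremum taken over all systems (1) that satisfy Assumption 5 in the Euclidean norm with the given parameters,*
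$$c\,p\left(\frac M\Delta\right)^n\le\sup_\Sigma\ \limsup_{\varepsilon\to0}\ \varepsilon^nN(\Sigma,\varepsilon)\le C_2\,p\left(\frac M\Delta\right)^n.$$

**Remark 15.** The systems in Theorem 13 satisfy the hypotheses of [1], with $V$ the Euclidean distance. The lower bound thus limits every construction of $\varepsilon$-complete models for the class considered there. A model that is only alternatingly bisimilar can have further behaviors, produced by inputs of its own. It then need not be $\varepsilon$-complete, and Theorem 13 makes no claim about it. ◇

**Remark 16.** The smallest margin still affects how small $\varepsilon$ must be in Theorem 10. To see this, apply Lemma 11 with a single event and return map $x\mapsto e^{-\Delta_{\min}}x$. Let $\varepsilon<\frac12$, and take an $\varepsilon$-complete model with $N$ states. On a run that is $\varepsilon$-close to the concrete run from a unit vector, two of the first $N+1$ cycles start in the same state. Repeating this loop forever shows that the output of that state has norm at most $\varepsilon$, since concrete starting points tend to $0$. Hence $e^{-N\Delta_{\min}}\le2\varepsilon$, that is, $N\ge\Delta_{\min}^{-1}\ln(1/(2\varepsilon))$. ◇

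## 6. Case study: Periodic, uncertain, and controlled deliveries

Consider a storage-delivery process in the spirit of [1], with $n\ge3$ kinds of goods and with control exercised only at deliveries. Euclidean differences in stock decay at rate $\kappa_c=1$. Deliveries are at least one time unit apart, so $\tau=1/p_1$, and we take $p_1\ge2$. A delivery amplifies differences by at most $\kappa_d=e^{1-\theta}$, where $0<\theta\le\tau$. Then $\Delta_{\min}=\theta$ and $M=1$.

Corollary 14 gives the worst-case coefficient of $\varepsilon^{-n}$ over all systems with these parameters, up to factors depending on $n$.

| Deliveries | $\Delta$ | $p$ | Optimal coefficient |
|---|---|---|---|
| periodic ($p_2=p_1$), no control | $1$ | $p_1$ | $p_1$ |
| uncertain (any $p_2>p_1$), no control | $\theta+\tau$ | $p_1+1$ or $p_1+2$ | $p_1^{\,n+1}$ |
| controlled ($\operatorname{card}\mathbb U\ge2$), any $p_2$ | $\theta$ | $p_1$ or $p_1+1$ | $p_1\,\theta^{-n}$ |

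By Remark 6, the coefficient for the uniform grid is of order at least $p_2\,p_1^n\,\theta^{-n}$ in all three rows.

Allowing a delivery to be late by one sampling period multiplies the optimal size by $p_1^n$. Allowing it to be later still costs only a constant factor more. The coefficient blows up as $\theta\to0$ only when deliveries are controlled, and even then the uniform grid is too large by a factor of order at least $p_1^n$.

## 7. Conclusion

We determined the worst-case size of complete symbolic models, as the precision tends to zero, for impulsive systems with a Euclidean incremental Lyapunov function, finitely many inputs acting at the impulses, dimension at least three, and smallest margin at most one. The leading coefficient is set by the second smallest margin. The upper bound holds for every norm, and the lower bound covers arbitrary nondeterministic models.

The dimensional constants were not optimized, and Proposition 8 is an existence result that does not come with an algorithm. We leave open the lower bound in dimensions one and two, where the spectral gap used here is unavailable, and the optimal size when inputs also act during flows.

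## References

[1] A. Swikir, A. Girard, and M. Zamani, "Symbolic models for a class of impulsive systems," *IEEE Control Systems Letters*, vol. 5, no. 1, pp. 247–252; arXiv:2005.08409, 2020.

[2] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[3] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Automatic Control*, vol. 52, 2007.

[4] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[5] A. Girard, G. Pola, and P. Tabuada, "Approximately bisimilar symbolic models for incrementally stable switched systems," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[6] G. Pola and P. Tabuada, "Symbolic models for nonlinear control systems: Alternating approximate bisimulations," *SIAM J. Control and Optimization*, vol. 48, 2009.

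[7] A. Saoud and A. Girard, "Optimal multirate sampling in symbolic models for incrementally stable switched systems," *Automatica*, vol. 98, 2018.

[8] E. Le Corronc, A. Girard, and G. Goessler, "Mode sequences as symbolic states in abstractions of incrementally stable switched systems," in *IEEE Conf. Decision and Control*, 2013.

[9] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[10] S. Belamfedel Alaoui, A. Saoud, P. Jagtap, and A. Swikir, "Symbolic models for interconnected impulsive systems," in *IEEE Conf. Decision and Control*, 2023; arXiv:2312.17006.

[11] A. Swikir, "Finite abstractions of network of impulsive systems using dissipativity approach," arXiv:2412.16180, 2024.

[12] G. Benettin, L. Galgani, A. Giorgilli, and J.-M. Strelcyn, "Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems; a method for computing all of them," *Meccanica*, vol. 15, 1980.

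[13] G. A. Margulis, "Some remarks on invariant means," *Monatshefte für Mathematik*, vol. 90, 1980.

[14] D. Sullivan, "For $n>3$ there is only one finitely additive rotationally invariant measure on the $n$-sphere defined on all Lebesgue measurable subsets," *Bull. Amer. Math. Soc.*, vol. 4, 1981.

[15] V. G. Drinfeld, "Finitely additive measures on $S^2$ and $S^3$, invariant with respect to rotations," *Functional Analysis and Its Applications*, vol. 18, 1984.

[16] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[17] E. Lindenstrauss and P. P. Varjú, "Random walks in the group of Euclidean isometries and self-similar measures," *Duke Math. J.*, vol. 165, 2016; arXiv:1405.4426.

[18] M. Ajtai, J. Komlós, and E. Szemerédi, "Deterministic simulation in LOGSPACE," in *ACM Symp. Theory of Computing*, 1987.

[19] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

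[20] H. Federer, *Geometric Measure Theory*. Springer, 1969.
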